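\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{L1 Regression with Limited Independence:\\ The Factor 3 Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling $\widetilde O(d/\eps^2)$ rows independently by Lewis weights and minimizing the sampled loss solves $\ell_1$ regression to within $1+\eps$. For least squares, the analogous result needs only that the sample is a subspace embedding and is pairwise independent. Parulekar, Parulekar and Price suspected that this kind of argument cannot beat a constant factor in $\ell_1$. We prove that it cannot, and that the constant is exactly $3$. For every fixed $t$ we construct a $t$-wise independent Lewis weight sample whose unlabeled part is distributed exactly as under full independence, yet every empirical minimizer has approximation ratio arbitrarily close to $3$. We also show that under $d^{\Omega(1)}$-wise independence, with no embedding assumption, the ratio can be $d^{\Omega(1)}$. For all approximate empirical minimizers to be accurate, $\widetilde\Theta(d)$-wise independence is necessary and sufficient.
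\end{abstract}

\section{Introduction}

Given $X\in\R^{n\times d}$ and $y\in\R^n$, the $\ell_1$ regression problem asks for a minimizer $\beta^*$ of
\[
L(\beta)=\norm{X\beta-y}_1 .
\]
Write $\OPT=L(\beta^*)$. When labels are costly, one can draw $m$ rows at random, reweight them, and minimize
\[
L_S(\beta)=\norm{SX\beta-Sy}_1 ,
\]
where $S\in\R^{m\times n}$ records the draws and their weights. Parulekar, Parulekar and Price~\cite{PPP21}, and independently Chen and Derezi\'nski~\cite{CD21}, analyzed this method with independent draws proportional to the Lewis weights of $X$. They showed that $m=O(\frac{d}{\eps^2}\log\frac{d}{\eps\delta})$ rows give $L(\wh\beta)\le(1+\eps)\OPT$ with probability $1-\delta$.

How much of this independence is needed? For least squares, very little. The standard analysis there uses two facts: $S$ preserves norms on the column space of $X$, and one linear statistic of the optimal residual has small variance. The second fact needs only pairwise independence. In $\ell_1$, the authors of~\cite{PPP21} obtain a constant factor by this route (their Appendix~A), and they remark that $\eps<1$ appears to be out of its reach because minimizers need not be unique. Their main proof instead symmetrizes over all $m$ draws. We ask whether the easier route really fails.

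\begin{problem}[Lewis weight sampling with limited independence]
Suppose the $m$ draws follow the Lewis weights but are only $t$-wise independent. How large can $L(\wh\beta)/\OPT$ be for a minimizer $\wh\beta$ of $L_S$? What if $S$ is also a subspace embedding?
\end{problem}

Our main result answers the second question for every fixed $t$.

\begin{theorem}[Informal]\label{thm:inf1}
A pairwise independent Lewis weight sample that is a subspace embedding gives ratio $3+o(1)$. No fixed $t$ improves the constant $3$, even with $m=d^{1+\Omega(1)}$ rows, and even if $SX$ has exactly the distribution it has under full independence.
\end{theorem}

The last condition makes every guarantee about $SX$ under independent sampling available, and none of them helps. The hard instances also have uniform leverage scores, so the very same sample solves least squares on $(X,y)$ to within $1+o(1)$.

The method still fails when the independence is polynomial in $d$.

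\begin{theorem}[Informal]\label{thm:inf2}
With $d^{\Omega(1)}$-wise independence the ratio can be $d^{\Omega(1)}$. It can be $9/8-o(1)$ even if $SX$ is distributed as under full independence.
\end{theorem}

These bounds hold for every exact minimizer, so they do not depend on how ties are broken. The analysis of~\cite{PPP21} also covers approximate minimizers of $L_S$. For that guarantee we find the threshold.

\begin{theorem}[Informal]\label{thm:inf3}
Fix a small $\eps$ and let $m=\Theta(\eps^{-2}d\log d)$. If $t=\Omega(d\log\frac1\eps)$, then every approximate minimizer of $L_S$ has ratio $1+O(\eps)$. This is false for some $t=\Omega(\eps^4d/\log^2d)$.
\end{theorem}

As is usual for limited independence, each lower bound exhibits one $t$-wise independent distribution and one instance. It does not concern a specific hash family, or estimators other than empirical minimization. We do not determine the threshold for exact minimizers, which we place between $d^{1/72}$ and $\widetilde O(d)$. Nor do we know whether the factor $3$ persists at $t=\log d$.

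\subsection{Related Work}

\paragraph{Active $\ell_1$ regression:}
The results of~\cite{PPP21,CD21} build on the subspace embeddings of~\cite{BLM89,Tal90,CP15}, and were extended to other losses in~\cite{MMWY22}. The lower bounds in the regression papers count labels, and do not address which properties of the sample make it work. Reis and Rothvoss~\cite{RR26} recently obtained $\ell_1$ embeddings with $O(d/\eps^2)$ rows, which are not chosen independently. Theorem~\ref{thm:inf1} shows that using such a construction for regression requires more than its embedding guarantee and its low-order moments.

\paragraph{Limited independence in $\ell_2$:}
The two-step analysis of least squares appears in~\cite{Sar06}, and versions of it handle the dependent samplers of~\cite{CP19,SCMW24}. The work closest to ours is by Doron, Murtagh, Vadhan and Zuckerman~\cite{DMVZ20}. They show that $t$-wise independent sampling spectrally sparsifies a $d$-vertex graph with $\widetilde O(d^{1+2/t}/\eps^2)$ edges, so logarithmic independence loses nothing. Their lower bound works by making the embedding fail, whereas in Theorem~\ref{thm:inf1} the embedding is intact.

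\paragraph{Failures of empirical minimization:}
Townsend and Wang~\cite{TW26} show that oblivious subspace injection, a one-sided weakening of subspace embedding, does not give relative error for least squares. For general convex losses, \cite{SSSS09,BL26} construct problems on which all empirical minimizers are bad. There the sample is independent and smaller than the dimension. Here the loss is absolute deviation and the sample can be polynomially larger than the dimension.

\paragraph{Our approach.}
We first plant a bad vector that nearly ties with $\beta^*$ on the sample. We then add rows that force the exact minimizer toward it. Several ingredients are borrowed. The planting for Theorem~\ref{thm:inf1} indexes coordinates as in number-on-the-forehead communication~\cite{CFL83}, and uses the threshold for averages of random exponentials known from the random energy model~\cite{Der81}. The planting for Theorems~\ref{thm:inf2} and~\ref{thm:inf3} is the standard one for constraint satisfaction on expanders~\cite{Gri01,BGMT12}. The added rows use the linear description of a parity check, as in~\cite{FWK05}. The upper bound in Theorem~\ref{thm:inf3} is a chaining argument in the tradition of~\cite{BLM89,Tal14}.

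\section{Preliminaries: Lewis Weights and Limited Independence}

Throughout, $X$ has rank $d$ and no zero rows, $C$ denotes sufficiently large universal constants, and asymptotic notation refers to $d\to\infty$. ``With high probability'' means with probability $1-o(1)$.

\begin{definition}[Lewis weights]
The Lewis weights of $X$ are the unique positive $w_i$ with $w_i^2=x_i^\top M^{-1}x_i$, where $M=\sum_j x_jx_j^\top/w_j$. They sum to $d$, and we put $\mu_i=w_i/d$.
\end{definition}

View $u_\beta(i)=x_i^\top\beta/\mu_i$ as a function on $([n],\mu)$. Then $\norm{u_\beta}_{L_1}=\norm{X\beta}_1$ and $\norm{u_\beta}_{L_2}^2=d\,\beta^\top M\beta$. Cauchy--Schwarz and $\norm{u}_{L_2}^2\le\norm u_{L_1}\norm u_{L_\infty}$ give
\begin{equation}\label{eq:lewis}
\norm{u_\beta}_{L_\infty}\le\sqrt d\,\norm{u_\beta}_{L_2}\le d\,\norm{u_\beta}_{L_1}.
\end{equation}

\begin{definition}[Sketches]
A \emph{$t$-wise independent Lewis sketch} is given by random indices $i_1,\dots,i_m$, any $t$ of which are independent with law $\mu$. Row $j$ of $S$ is $e_{i_j}/(m\mu_{i_j})$. The sketch is \emph{faithful} if $SX$ has the same distribution as when all the indices are independent. We call $S$ an \emph{$\eps$-embedding} if $\norm{SX\beta}_1=(1\pm\eps)\norm{X\beta}_1$ for all $\beta$.
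\end{definition}

\begin{theorem}[\cite{CP15}; see {\cite[Section 2]{PPP21}}]\label{thm:cp}
A fully independent Lewis sketch with $m\ge C\frac{d}{\eps^2}\log\frac{d}{\eps\delta}$ rows is an $\eps$-embedding with probability $1-\delta$.
\end{theorem}

The same therefore holds for every faithful sketch. Our matrices have repeated rows with different labels, and the correlations in a faithful sketch affect only which copies are drawn.

\subsection{Populations}

A \emph{population} is a finitely supported distribution of pairs $(x,y)\in\R^k\times\R$ with rational probabilities. Listing the pairs with multiplicity gives an instance whose loss is proportional to $\ell(\beta)=\E|x^\top\beta-y|$. We call a population \emph{level} if $\Sigma=\E xx^\top$ is invertible and $x^\top\Sigma^{-1}x=k$ always. In that case the constant weights $k/n$ solve the Lewis equations. So $t$-wise independent draws from a level population give a $t$-wise independent Lewis sketch, once we pick a uniformly random copy of each drawn pair.

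We will often use the identity
\begin{equation}\label{eq:hinge}
|x^\top\beta-y|=y-x^\top\beta+2(x^\top\beta-y)_+ .
\end{equation}
If $\E x=0$ and $y>0$, it gives $\ell(\beta)=\E y+2\E(x^\top\beta-y)_+$, so $\beta=0$ is optimal.

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $p$ be even, and let $\xi_1,\dots,\xi_m$ be $p$-wise independent copies of $\xi$, where $\E|\xi|^r\le r!\,\sigma^2b^{r-2}$ for all integers $r\ge2$. With probability $1-e^{-p}$, $|\sum_i(\xi_i-\E\xi)|\le C(\sigma\sqrt{pm}+bp)$.
\end{lemma}

Indeed, the $p$th moment of the sum is the same as for independent variables. It is bounded by integrating the usual Bernstein inequality~\cite[Chapter 2]{BLM13}, and Markov's inequality finishes the proof.

\section{Proof Overview}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $t\ge2$ and $\gamma>0$. There is $c>0$ such that, for all large $d$ and all $Cd\log d\le m\le d^{1+c}$, there are an instance $(X,y)$ with $\OPT>0$ and a faithful $t$-wise independent Lewis sketch with $m$ rows for which, with high probability, every minimizer $\wh\beta$ of $L_S$ has $L(\wh\beta)\ge(3-\gamma)\OPT$.
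\item[(b)] Let $0<\eps\le\frac14$. For every instance and every pairwise independent Lewis sketch, the following holds with probability $1-\frac{4d}{\eps^2m}$: if $S$ is an $\eps$-embedding, then every minimizer $\wh\beta$ of $L_S$ has $L(\wh\beta)\le(3+8\eps)\OPT$.
\end{enumerate}
\end{theorem}

Part (b) is a sharpening of~\cite[Appendix A]{PPP21}, and is proved in Appendix~\ref{app:three}. The work is in part (a).

\paragraph{Planting a tie.}
Suppose the sample is drawn together with a hidden vector $\theta$, so that $x_i^\top\theta\le y_i$ for nearly every draw. By~\eqref{eq:hinge}, $\theta$ and $0$ then have nearly the same sampled loss, however large $\ell(\theta)$ is.

\begin{definition}[Planting]
Take a level population on $\R^k\times(0,\infty)$ with $\E x=0$, $\norm x_\infty\le1$, and $\E|x(f)|\le B/k$ for every coordinate $f$, where $B$ is an integer. A \emph{$(t,B)$-planting} consists of a random $\theta\in\{\pm1\}^k$ and draws $(x_i,y_i)_{i\le m}$ from the population such that:
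\begin{enumerate}
\item[(i)] the pairs $(x_i,y_i)$ are $t$-wise independent, and the $x_i$ are $B$-wise independent;
\item[(ii)] with high probability, $\sum_i(x_i^\top\theta-y_i)_+\le mB^{-10}$.
\end{enumerate}
\end{definition}

In our planting, a small fraction $\rho$ of the labels equal $1$ and the rest are almost $0$, so $\ell(0)\approx\rho$. The prediction $x^\top\theta$ is about $1$ on a $\rho$ fraction of the rows, and has negative mass about $\rho$ on a much smaller set. In the population the predictions are independent of the labels, so $\theta$ pays for all three masses and $\ell(\theta)\approx3\rho$. In the sample, the large predictions fall on the rows labeled $1$. The difficulty is to hide this alignment from every $t$ draws while $m\gg k$.

\paragraph{Breaking the tie.}
A tie is not enough. The linear term $\sum_ix_i^\top\beta$ fluctuates, and the exact minimizer follows the fluctuation instead of $\theta$. Favoring $\theta$ directly would create correlations among a few draws. Instead we add $t+1$ variables for each coordinate of $\theta$, each set by the majority of some random labels, together with rows that make the minimizer compute their product. We can prescribe this product, since $t$ draws cannot touch all $t+1$ variables.

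\begin{lemma}\label{lem:steer}
Take a $(t,B)$-planting with
\begin{equation}\label{eq:params}
\max\{t,\log^2m\}\le B,\qquad kB^{21}\le m,\qquad Cd\log d\le m\le B^5d .
\end{equation}
There are a level population in dimension $d$, with $\OPT>0$, and a $t$-wise independent Lewis sketch with $m$ rows for which, with high probability, every minimizer $\wh\beta$ of $L_S$ has
\[
\frac{L(\wh\beta)}{\OPT}\ge\frac{\ell(\theta)-2B^{-1/2}}{\ell(0)+12B^{-1}} ,
\]
where $\ell$ is the loss of the original population. If the $x_i$ are fully independent, the sketch is faithful.
\end{lemma}

\subsection{Larger Amounts of Independence}

A second planting, combined with Lemma~\ref{lem:steer}, gives the next result (Appendix~\ref{app:poly}). We have not optimized the exponents.

\begin{theorem}\label{thm:poly}
For all large $d$ and all $Cd\log d\le m\le d^{1.05}$, there are an instance with $\OPT>0$ and a $\lfloor d^{1/72}\rfloor$-wise independent Lewis sketch with $m$ rows for which, with high probability, every minimizer of $L_S$ has ratio at least $\frac13d^{1/144}$. The same holds with a faithful sketch and ratio $\frac98-o(1)$.
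\end{theorem}

Call $\beta$ an \emph{$\eps$-minimizer} if $L_S(\beta)\le\min L_S+\eps\,\OPT$.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $3\mid d$ and $Cd\log d\le m=o(d^{3/2})$. There are an instance with $\OPT>0$ and a faithful $\Omega(d^3/m^2)$-wise independent Lewis sketch with $m$ rows for which, with high probability, some $O(\sqrt{d\log d/m})$-minimizer has loss $\frac98\OPT$.
\item[(b)] Let $0<\eps,\delta\le\frac14$, $m\ge C\frac{d}{\eps^2}\log\frac d\delta$ and $t\ge C(d\log\frac1\eps+\log\frac1\delta)$. For every instance and every $t$-wise independent Lewis sketch, with probability $1-\delta$, $S$ is an $\eps$-embedding and every $\eps$-minimizer has loss at most $(1+5\eps)\OPT$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:poly} and part (b) in Appendix~\ref{app:upper}.

\section{Proof of Theorem~\ref{thm:main}(a)}

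The next lemma describes a single row. Its prediction will be $u(z)$, and its label will depend on $a(z)$.

\begin{lemma}\label{lem:local}
Let $t\ge2$, $s\ge1$ and $\rho=2^{-s}$. There are a finite vector space $V$ over $\F_2$, a linear surjection $a:V\to\F_2^s$, a set $T$ of nonzero linear functionals on $V$, and a function $u(z)=\sum_{f\in T}c_f(-1)^{f(z)}$ with $0<|c_f|\le1$, such that:
\begin{enumerate}
\item[(A)] for any $f_1,\dots,f_{t-1}\in T$, the map $a$ sends $\bigcap_j\ker f_j$ onto $\F_2^s$;
\item[(B)] $u\le1$ on $\ker a$, and $u\le\rho^2$ outside $\ker a$;
\item[(C)] $u\ge1-\rho^2$ on at least a $1-\rho^2$ fraction of $\ker a$.
\end{enumerate}
\end{lemma}

We prove Lemmas~\ref{lem:local} and~\ref{lem:steer} in the two subsections below. First we deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:local} with $s$ large in terms of $\gamma$. Then $Q=|T|$ is a constant. Put $N=\lceil m^{1/(Q-1/2)}\rceil$ and $B=\lfloor N^{1/50}\rfloor$.

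\paragraph{The population.}
For $\omega\in[N]^T$, let $\omega_{-f}$ be $\omega$ with entry $f$ deleted. We use one coordinate for each pair $(f,\omega_{-f})$, so $k=QN^{Q-1}$. Draw $\omega\in[N]^T$, $z\in V$ and $\lambda\in\F_2^s$ uniformly and independently, and set
\[
x=\sum_{f\in T}c_f(-1)^{f(z)}e_{(f,\omega_{-f})},\qquad
y=\begin{cases}1&\text{if }\lambda=0,\\ \rho^2&\text{otherwise.}\end{cases}
\]
Distinct characters are orthogonal. Hence $\E x=0$ and $\E xx^\top$ is diagonal with entries $c_f^2/N^{Q-1}$, so the population is level. Also $\norm x_\infty\le1$, and every coordinate has mean absolute value at most $Q/k\le B/k$.

\paragraph{The hidden vector.}
For $v\in V$, let $T_v=\{f\in T:f(v)=0\}$. Take independent uniformly random functions $b_v:[N]^{T_v}\to\F_2$, and define
\[
\xi(\omega)=\sum_{v\in V}b_v(\omega|_{T_v})\,v\in V .
\]
Only those $v$ with $f\notin T_v$ contribute to $f(\xi(\omega))$, so this bit does not depend on $\omega_f$. We may therefore define $\theta_{(f,\omega_{-f})}=(-1)^{f(\xi(\omega))}$. Then
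\begin{equation}\label{eq:pred}
x^\top\theta=u(z+\xi(\omega)).
\end{equation}
In the population, $z+\xi(\omega)$ is uniform on $V$ and independent of $y$. By (C) and~\eqref{eq:hinge},
\[
\ell(\theta)\ge\ell(0)+2\rho(1-\rho^2)(1-\rho)(1-2\rho^2),\qquad \rho\le\ell(0)\le\rho+\rho^2 .
\]
So $\ell(\theta)/\ell(0)\ge3-O(\rho)\ge3-\gamma/2$ for every outcome of $\theta$.

\paragraph{The sample.}
Draw $(\omega_i,z_i)_{i\le m}$ independently of each other and of $\xi$. This makes the $x_i$ fully independent. If $\omega_i$ occurs only once in the list, set $\lambda_i=a(z_i+\xi(\omega_i))$. Otherwise let $\lambda_i$ be fresh and uniform.

By (B) and~\eqref{eq:pred}, $(x_i^\top\theta-y_i)_+$ is $0$ in the first case and at most $1$ in the second. The second case has probability at most $m/N^Q\le N^{-1/2}\le B^{-25}$. Markov's inequality gives condition (ii).

For condition (i), fix all the $(\omega_i,z_i)$. It suffices to show that for distinct $\omega^1,\dots,\omega^r$ with $r\le t$, the value $a(\xi(\omega^r))$ is uniform given $\xi(\omega^1),\dots,\xi(\omega^{r-1})$. For each $j<r$, pick an entry $f_j$ where $\omega^j$ and $\omega^r$ differ, and let $U=\bigcap_{j<r}\ker f_j$. If $v\in U$, then every $f_j$ lies in $T_v$, so $\omega^r|_{T_v}\ne\omega^j|_{T_v}$ for all $j<r$. Thus the bits $b_v(\omega^r|_{T_v})$ with $v\in U$ appear in none of $\xi(\omega^1),\dots,\xi(\omega^{r-1})$. Given all other bits, $\xi(\omega^r)$ is uniform on a coset of $U$. By (A), its image under $a$ is uniform.

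We have built a $(t,B)$-planting. Since $m/k=\Theta(N^{1/2})$ and $B^5=\Omega(m^{1/(10Q)})$, the conditions~\eqref{eq:params} hold for large $d$ with $c=1/(20Q)$. Lemma~\ref{lem:steer} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

We build a nonnegative function $P$ with mean $1$ on every coset of $\ker a$, whose mass lies at exponentially larger values on $\ker a$ than on the other cosets. An average of the right number of shifts of $P$ then obeys the law of large numbers on every coset except $\ker a$.

\paragraph{One block.}
For $b\in\F_2^t$ of Hamming weight $|b|$, let $F(b)=2|b|/t=1-\frac1t\sum_i(-1)^{b_i}$. As $t\ge2$, $F$ has mean $1$ on each parity class. Let $\kappa_0$ and $\kappa_1$ be the means of $F\log F$ on the even and odd classes, with $0\log0=0$. Both are nonnegative by Jensen's inequality. Using $\sum_i(-1)^i\binom tii=0$ and $\log i=\int_0^\infty(e^{-r}-e^{-ir})\frac{dr}r$, we get
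\[
\kappa_0-\kappa_1=\frac{2^{2-t}}t\sum_{i=1}^t(-1)^i\binom ti\,i\log i
=2^{2-t}\int_0^\infty e^{-r}(1-e^{-r})^{t-1}\frac{dr}r>0 .
\]
Put $\eta=(\kappa_0-\kappa_1)/4$ and $\Lambda=s\kappa_0\ge4\eta$.

\paragraph{Many blocks.}
Let $D$ be large. Let $V$ be the space of arrays $z=(z_{j,l})_{j\le s,\,l\le D}$ of blocks in $\F_2^t$ in which, for each $j$, the blocks $z_{j,1},\dots,z_{j,D}$ share a parity $a_j(z)$. Put $a=(a_1,\dots,a_s)$ and
\[
P(z)=\prod_{j,l}F(z_{j,l}).
\]
Given $a(z)=\lambda$, the blocks of a uniform $z$ are independent and $P$ has mean $1$. Under the probability measure with density $P$ on this coset, the blocks are still independent, and $\log F(z_{j,l})$ is bounded with mean $\kappa_{\lambda_j}$. So under that measure $\frac1D\log P\to\sum_j\kappa_{\lambda_j}$ in probability as $D\to\infty$. The limit is $\Lambda$ if $\lambda=0$, and at most $\Lambda-4\eta$ otherwise. Hence
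\begin{align}
\E\big[P\,\mathbf 1\{P\le e^{(\Lambda-3\eta)D}\}\mid a=\lambda\big]&\to1\qquad(\lambda\ne0),\label{eq:low}\\
\E\big[P\,\mathbf 1\{P\le e^{(\Lambda-\eta)D}\}\mid a=0\big]&\to0.\label{eq:high}
\end{align}

\paragraph{Averaging.}
Let $J=\lceil e^{(\Lambda-2\eta)D}\rceil$, draw $g_1,\dots,g_J$ independently and uniformly from $\ker a$, and put $\bar P(z)=\frac1J\sum_iP(z+g_i)$.

Fix $z\notin\ker a$. Apply the Chernoff bound to the truncated variables in~\eqref{eq:low}. For large $D$ it gives $\Pr[\bar P(z)<1-\rho^2]\le\exp(-\rho^4e^{\eta D}/8)$. Since $|V|\le2^{stD}$, with probability tending to $1$ we have $\bar P\ge1-\rho^2$ everywhere outside $\ker a$.

Now fix $z\in\ker a$. By Markov's inequality, the probability that some $P(z+g_i)$ exceeds $e^{(\Lambda-\eta)D}$ is at most $2e^{-\eta D}$. By~\eqref{eq:high}, the terms below this value contribute a vanishing amount to $\E\bar P(z)$. So $\Pr[\bar P(z)>\rho^2]\to0$. With probability tending to $1$, then, $\bar P\le\rho^2$ on a $1-\rho^2$ fraction of $\ker a$.

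Fix $D$ and shifts for which both events hold, and let $u=1-\bar P$. This gives (B) and (C). Let $T$ be the Fourier support of $u$. Since $\bar P\ge0$ has mean $1$, we have $0\notin T$ and $|c_f|\le1$. Expanding the product $P$ shows that each $f\in T$ is a sum of at most one bit from each block, and shifts do not change this. So $t-1$ such functionals leave one bit of every block unused. Given $\lambda$, put $\lambda_j$ in an unused bit of each block $z_{j,l}$, and $0$ elsewhere. The resulting $z\in V$ lies in all $t-1$ kernels and has $a(z)=\lambda$. This proves (A). \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

\paragraph{The core coordinates.}
For each $f\in[k]$, introduce \emph{coins} $\alpha_{f,0},\dots,\alpha_{f,t}$ and further coordinates $\nu_{f,1},\dots,\nu_{f,t}$. Write $\nu_{f,0}$ for $\alpha_{f,0}$, and identify the original coordinate $\beta_f$ with $\nu_{f,t}$. There are $K=k(t+1)$ coins and $k_1=k(2t+1)$ core coordinates in all. A \emph{gate} is one of the $kt$ triples $(\nu_{f,j-1},\alpha_{f,j},\nu_{f,j})$. Put
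\[
p=\frac{B^6K}m\le2B^{-14},\qquad h=\frac1{Bp}=\frac m{B^7K}.
\]
A core row $\bar x\in\R^{k_1}$ and its label are drawn from the following mixture.
\begin{itemize}
\item \emph{Base}, with probability $\frac16$: a pair from the original population, on the coordinates $\beta$.
\item \emph{Gate}, with probability $\frac16-p$: the row $\tau/B$ on a uniform gate, with label $1/B$. Here $\tau$ is uniform among the four vectors in $\{\pm1\}^3$ with $\tau_1\tau_2\tau_3=-1$.
\item \emph{Coin}, with probability $p$: the row $he_\alpha$ for a uniform coin $\alpha$, with a uniform label $\pm h$.
\item \emph{Null}, with probability $\frac23$: the zero row, with label $0$.
\end{itemize}

\paragraph{Making the population level.}
The gate rows span $\R^{k_1}$, so $\bar\Sigma=\E\bar x\bar x^\top$ is invertible. Let $\varrho=\bar x^\top\bar\Sigma^{-1}\bar x$, which has mean $k_1$. Base rows have $\varrho\le6k$. A row that occurs with probability $\pi$ has $\varrho\le1/\pi$, so gate rows have $\varrho\le28kt$ and coin rows have $\varrho\le m/B^6$. Since $d\ge m/B^5\ge kB^{16}$, we always have $\varrho\le d$.

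Append $d-k_1$ \emph{padding} coordinates. Each row receives one entry $\pm\sqrt{1-\varrho/d}$, with a uniform sign, in a uniform padding coordinate. The second moment matrix becomes $\bar\Sigma\oplus\frac1dI$. As $\varrho+d(1-\varrho/d)=d$, the padded population is level. The coin rows ensure $\OPT>0$.

\paragraph{The sample.}
For each $i\le m$, draw the type, the gate and $\tau$ or the coin, and the padding position and sign. Make all these choices independently of each other and of the planting. If draw $i$ has base type, use the planted pair $(x_i,y_i)$. It remains to label the coin draws.

Given $\theta$, choose uniformly random signs $\alpha^*_{f,j}$ subject to $\prod_{j=0}^t\alpha^*_{f,j}=\theta_f$ for each $f$. Give every coin draw an independent uniform auxiliary sign. For a coin $\alpha$, let $\varsigma_\alpha$ be the sign of the sum of its auxiliary signs. If this sum is zero, take $\varsigma_\alpha=1$ and call the coin \emph{tied}. Label each draw of $\alpha$ by $h\alpha^*\varsigma_\alpha$ times its auxiliary sign. Unless the coin is tied, most of its labels have sign $\alpha^*$.

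Any $t$ draws involve at most $t$ coins. The values $\alpha^*$ of these coins are independent and uniform, given the planting and the auxiliary signs. So all their labels are independent and uniform, given the planting. Together with condition (i), this shows that the sample is $t$-wise independent. If the $x_i$ are fully independent, so are the padded rows, and the sketch is faithful.

\paragraph{Typical events.}
Let $G$ be the sum of the core rows over the base and gate draws, and let $Z$ be the number of tied coins. With high probability, condition (ii) holds, and so do the following.
\begin{enumerate}
\item Each padding coordinate is used by more null draws than other draws.
\item Each coin is drawn at least once, and each of the $4kt$ gate rows is drawn at least $m/(60kt)$ times.
\item $\norm G_\infty\le B\sqrt{m/k}$.
\item $Z\le\frac18KB^{-5/2}$.
\end{enumerate}
Items 1 and 2 are Chernoff bounds, using $m\ge Cd\log d$ and $B\ge\log^2m$. For item 3, each coordinate of $G$ is a sum of $m$ terms that are $B$-wise independent, centered and bounded by $1$, with variance at most $B/k$. So Lemma~\ref{lem:bern} applies with a moment of order $\Theta(\log m)$. For item 4, the number of draws of a coin is binomial with mean $B^6$, so the coin is tied with probability $O(B^{-3})$. Markov's inequality gives the claim.

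\paragraph{Locating the minimizer.}
Null draws have padding entry $\pm1$, and all other padding entries are at most $1$ in absolute value. By item 1, setting nonzero padding coordinates to zero strictly lowers the sampled loss. So every minimizer is supported on the core.

For a core vector $v$, let $\Phi(v)$ be the sum of the $m$ sampled absolute residuals. Let $v^*$ have coins $\alpha^*$ and $\nu^*_{f,j}=\alpha^*_{f,0}\cdots\alpha^*_{f,j}$, so that its $\beta$ part is $\theta$. Define
\[
A=\sum_{\text{coins}}|\alpha-\alpha^*|,\qquad H=\sum_{\text{gates }g}\ \sum_\tau(\tau^\top v_g-1)_+ ,
\]
where $v_g$ is the restriction of $v$ to the gate $g$. The entries of each $v_g^*$ have product $1$, so $\tau^\top v_g^*\le1$.

Consider one gate, and write $\Delta_i=1-v_g^*(i)v_g(i)$, so that $|\Delta_i|=|v_g(i)-v^*_g(i)|$. Taking $\tau$ to be $v_g^*$ with its third or first entry flipped makes $\tau^\top v_g-1$ equal to $\Delta_3-\Delta_1-\Delta_2$ or $\Delta_1-\Delta_3-\Delta_2$. Hence
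\[
|\Delta_3|\le|\Delta_1|+|\Delta_2|+\sum_\tau(\tau^\top v_g-1)_+ .
\]
Iterating along the gates of each $f$ gives
\begin{equation}\label{eq:chain}
\norm{\beta-\theta}_1\le A+H,\qquad\norm{v-v^*}_1\le(t+1)(A+H).
\end{equation}

In $\Phi(v)-\Phi(v^*)$, an untied coin contributes at least $h|\alpha-\alpha^*|$. A tied coin contributes at least $h(|\alpha-1|+|\alpha+1|-2)\ge h(|\alpha-\alpha^*|-2)$. Expand the base and gate draws using~\eqref{eq:hinge}. By item 2, the positive parts from the gates total at least $\frac{2m}{60ktB}H\ge hH$. With condition (ii), we obtain
\[
\Phi(v)-\Phi(v^*)\ge h(A+H-2Z)-\norm G_\infty\norm{v-v^*}_1-2mB^{-10}.
\]
Item 3 gives $(t+1)\norm G_\infty/h\le4B^{10}\sqrt{k/m}\le\frac12$. So by~\eqref{eq:chain}, any $v$ with $\Phi(v)\le\Phi(v^*)$ satisfies
\[
\norm{\beta-\theta}_1\le A+H\le4Z+4KB^{-3}\le2kB^{-3/2}.
\]
The loss $\ell$ is $(B/k)$-Lipschitz in the $\ell_1$ norm, so $\ell(\beta)\ge\ell(\theta)-2B^{-1/2}$. In the new population, the loss of $v$ is at least $\ell(\beta)/6$, and the loss of $0$ is at most $\ell(0)/6+2/B$. The lemma follows. \qed

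\appendix

\section{The factor 3 upper bound}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\OPT=0$, the embedding forces $L(\wh\beta)=0$. Otherwise let
\[
r=y-X\beta^*,\qquad R=\frac{2(1+2\eps)}{1-\eps}\OPT\le(2+8\eps)\OPT,\qquad\bar r_i=\min\{|r_i|,w_iR\}.
\]
The variable $\norm{S\bar r}_1$ has mean at most $\OPT$. By pairwise independence, its variance is at most $\frac1m\sum_i\bar r_i^2/\mu_i\le dR\,\OPT/m$. Chebyshev's inequality gives $\norm{S\bar r}_1\le(1+\eps)\OPT$ with probability $1-\frac{4d}{\eps^2m}$.

Suppose this holds and $S$ is an $\eps$-embedding. If $\norm{Xv}_1=R$, then $|x_i^\top v|\le w_iR$ by~\eqref{eq:lewis}, so
\[
|x_i^\top v-r_i|-|r_i|\ge|x_i^\top v|-2\min\{|x_i^\top v|,|r_i|\}\ge|x_i^\top v|-2\bar r_i .
\]
Hence $L_S(\beta^*+v)-L_S(\beta^*)\ge(1-\eps)R-2(1+\eps)\OPT>0$. By convexity, every minimizer has $\norm{X(\wh\beta-\beta^*)}_1<R$, and so $L(\wh\beta)\le\OPT+R$.
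\end{proof}

\section{Lower bounds for polynomial independence}\label{app:poly}

Let $q=2^s-1\ge3$ divide $k$, and split the $k$ coordinates into $q$ equal groups. To draw $x$, pick one uniform coordinate from each group, put independent uniform signs there, and put zeros elsewhere. Then $\E x=0$, $\E xx^\top=\frac qkI$ and $\E|x(f)|=q/k$, so we get a level population. We use two choices of label. In both, $\theta$ denotes any sign vector.
\begin{itemize}
\item \emph{Version I:} $y=1$. Then $\ell(0)=1$, and $\ell(\theta)\ge\E|x^\top\theta|\ge\sqrt{q/2}$ by symmetry and Khintchine's inequality.
\item \emph{Version II:} $q=3$, and $y$ is uniform on $\{1,3\}$ and independent of $x$. Then $\ell(0)=2$, and~\eqref{eq:hinge} gives $\ell(\theta)=2+2\cdot\frac12\cdot\frac18\cdot2=\frac94$.
\end{itemize}

\begin{lemma}\label{lem:csp}
Let $m\ge k$, $t_0=k^3/(m^2q^6)$ and $t\le t_0/240$. In either version, there are a random $\theta\in\{\pm1\}^k$ and $t$-wise independent draws $(x_i,y_i)_{i\le m}$ such that, with probability $1-O(1/t_0)$, $x_i^\top\theta\le y_i$ for all $i$. In Version II the $x_i$ are fully independent.
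\end{lemma}

\begin{proof}
Draw the $m$ supports independently. Call them \emph{expanding} if every nonempty set of at most $t$ draws contains a draw with at most two coordinates used by the rest of the set.

Reveal the $jq$ coordinates of a set of $j$ draws one at a time. If the set violates the condition, at least $\lceil3j/2\rceil$ of them repeat an earlier one. Each does so with conditional probability at most $jq/k$. Since $2jq^2\le k$ for $j\le t$, the supports fail to expand with probability at most
\[
\sum_{j=2}^t\binom mj\binom{jq}{\lceil3j/2\rceil}\Big(\frac{jq}k\Big)^{\lceil3j/2\rceil}
\le\sum_{j=2}^t\Big(\frac{em}j\Big)^j\Big(\frac{2jq^2}k\Big)^{3j/2}
\le\sum_{j=2}^t\Big(\frac{60j}{t_0}\Big)^{j/2}=O(1/t_0).
\]
Let $\theta$ be uniform and draw the labels independently. If the supports do not expand, draw all signs independently as well.

Otherwise, use the code $\mathcal C=\{(-(-1)^{\langle a,b\rangle})_{a\ne0}:b\in\F_2^s\}\subset\{\pm1\}^q$. Its vectors have coordinate sum $1$ or $-q$, and any two coordinates of a uniform codeword are independent and uniform. Draw $z_i$ uniformly from $\mathcal C$ if $y_i=1$, and from $-\mathcal C$ if $y_i=3$. Let the signs of $x_i$ be the entrywise product of $z_i$ with the restriction of $\theta$ to the support of $x_i$. Then $x_i^\top\theta$ is the coordinate sum of $z_i$, which is at most $y_i$.

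Fix expanding supports and all labels. In any set of at most $t$ draws, take one with at most two shared coordinates. Its signs on those coordinates are randomized by $z_i$, and its other signs by entries of $\theta$ that the rest of the set does not use. So its signs are uniform given the rest. Induction gives $t$-wise independence.

In Version II, $\mathcal C$ and $-\mathcal C$ partition $\{\pm1\}^3$. So the $z_i$ are independent and uniform when we do not condition on the labels, and the $x_i$ are fully independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $t=B=\lfloor m^{1/72}\rfloor$ and $k=q\lfloor B^{51}/q\rfloor$. In Version I take the largest $q=2^s-1\le B$, so that $q\ge B/2$. In both versions $t_0=\Omega(B^3)$, so Lemma~\ref{lem:csp} gives a $(B,B)$-planting. The conditions~\eqref{eq:params} hold since $5/72>0.05$. Lemma~\ref{lem:steer} gives ratio at least $(\frac12-o(1))\sqrt B$ in Version I. In Version II it gives a faithful sketch with ratio at least $\frac98-o(1)$.
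\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Use Version II directly, with $k=d$ and $t=\lfloor t_0/240\rfloor$. Here $t_0\to\infty$. Let $\wh\ell$ be the average sampled loss, let $\wh\beta$ minimize it, and let $\bar x$ and $\bar y$ be the sample means. By~\eqref{eq:hinge}, with high probability $\wh\ell(\theta)=\bar y-\bar x^\top\theta$, while $\wh\ell(\wh\beta)\ge\bar y-\bar x^\top\wh\beta$.

With high probability, Lemma~\ref{lem:bern} gives $\norm{\bar x}_\infty=O(\sqrt{\log d/(md)})$, and Theorem~\ref{thm:cp} makes $S$ a $\frac12$-embedding. Then
\[
\frac{\norm{\wh\beta}_1}d\le\E|x^\top\wh\beta|\le\frac2m\sum_i|x_i^\top\wh\beta|\le2\big(\wh\ell(\wh\beta)+\bar y\big)\le4\bar y\le12 .
\]
So $\wh\ell(\theta)-\wh\ell(\wh\beta)\le13d\norm{\bar x}_\infty=O(\sqrt{d\log d/m})$, whereas $\ell(\theta)=\frac98\ell(0)$.
\end{proof}

\section{Linear independence order suffices}\label{app:upper}

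We prove Theorem~\ref{thm:threshold}(b) using two standard facts about a standard Gaussian vector $g$ in a Euclidean space.
\begin{itemize}
\item \emph{Majorizing measures}~\cite[Chapter 2]{Tal14}. A bounded set $\mathcal K$ has successively finer partitions $\mathcal A_j$ with $|\mathcal A_j|\le2^{2^j}$ such that $\sum_j2^{j/2}\Delta_j(u)\le C\E\sup_{v\in\mathcal K}\langle g,v\rangle$ for all $u\in\mathcal K$. Here $\Delta_j(u)$ is the diameter of the cell of $\mathcal A_j$ containing $u$.
\item \emph{Dual Sudakov inequality}~\cite[Section 3.3]{LT91}. For any norm, the Euclidean unit ball is covered by $\exp(C(\E\norm g)^2/r^2)$ balls of radius $r$ in that norm.
\end{itemize}
We work in $\{u_\beta\}\subset L_2(\mu)$, with $\mathcal K=\{u_\beta:\norm{u_\beta}_{L_1}\le1\}$. For $1$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, put
\[
Y(u)=\frac1m\sum_{j=1}^m\phi_{i_j}(u(i_j))-\sum_i\mu_i\phi_i(u(i)).
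\]

\begin{lemma}\label{lem:chaining}
Under the hypotheses of Theorem~\ref{thm:threshold}(b), $\sup_{\mathcal K}|Y|\le\eps$ with probability $1-\delta/2$.
\end{lemma}

\begin{proof}
By adjusting constants, it suffices to prove the bound $7\eps$ for $\eps\le\frac17$.

\paragraph{Gaussian estimates.}
By~\eqref{eq:lewis}, each $g(i)$ has variance at most $d$, and $\langle g,u\rangle\le\tau+d\E_\mu(|g|-\tau)_+$ for $u\in\mathcal K$. Taking $\tau=\sqrt{2d\log2d}$ gives $\E\sup_{\mathcal K}\langle g,u\rangle\le C\sqrt{d\log2d}$.

Let $\norm f_\psi=\inf\{b:\E_\mu e^{f^2/b^2}\le2\}$. The variable $W=\E_\mu e^{g^2/(4d)}\ge1$ has mean at most $\sqrt2$. Jensen's inequality gives $\E_\mu e^{g^2/(4dW)}\le W^{1/W}\le2$. So $\E\norm g_\psi\le C\sqrt d$.

\paragraph{Nets.}
Let $j_0$ be least with $2^{j_0}\ge\log(12/\delta)$, and let $J\ge j_0$ be least with $2^{2^J}\ge(3/\eps)^d$. Take the partitions $\mathcal A_j$ of $\mathcal K$. By the dual Sudakov inequality, split each cell of $\mathcal A_j$, of diameter $\Delta$, into at most $2^{2^j}$ pieces of $\psi$-diameter at most $C\sqrt{d/2^j}\,\Delta$. At level $J$, split further, using a volumetric net of $\mathcal K$, so that the pieces also have $L_1$-diameter at most $2\eps$. Let $\pi_j(u)$ be a fixed point of the level-$j$ piece containing $u$. It takes at most $2^{3\cdot2^j}$ values.

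\paragraph{Increments.}
The function $f=\pi_{j+1}(u)-\pi_j(u)$ has $\norm f_{L_2}\le\sigma:=\Delta_j(u)$ and $\norm f_\psi\le b:=C\sqrt{d/2^j}\,\sigma$. Split at height $b'=b\sqrt{2\log2d}$ and apply Cauchy--Schwarz to the upper part. For $r\ge2$ this gives
\[
\E_\mu|f|^r\le\sigma^2(b')^{r-2}+\sqrt{r!}\,b^r/d\le r!\,(C\sigma)^2(b')^{r-2}.
\]
The $\phi_i$ are $1$-Lipschitz, so Lemma~\ref{lem:bern} applies with $p=2^{j+3}\le t$. Since $m\ge d\log2d$, with probability $1-e^{-p}$,
\[
|Y(\pi_{j+1}(u))-Y(\pi_j(u))|\le C\,2^{j/2}\Delta_j(u)/\sqrt m .
\]
There are at most $2^{9\cdot2^j}$ pairs, so this holds for all $u$ with probability $1-e^{-2^j}$. In the same way, \eqref{eq:lewis} gives $|Y(\pi_{j_0}(u))|\le C(\sqrt{d2^{j_0}/m}+d2^{j_0}/m)$ for all $u$, with probability $1-e^{-2^{j_0}}$. Sum over $j_0\le j<J$. With probability $1-\delta/4$, all $u\in\mathcal K$ satisfy
\[
|Y(\pi_J(u))|\le C\sqrt{d\log(d/\delta)/m}\le\eps .
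\]

\paragraph{The remainder.}
Let $\Gamma=\sup_{u\in\mathcal K}\frac1m\sum_j|u(i_j)|$, which is finite. Then $|Y(u)|\le\eps+2\eps(1+\Gamma)$ on $\mathcal K$. The same argument with $\phi_i=|\cdot|$ gives $\Gamma\le1+\eps+2\eps(1+\Gamma)$ with probability $1-\delta/4$. So $\Gamma\le2$ and $|Y|\le7\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Lemma~\ref{lem:chaining} with $\phi_i=|\cdot|$ shows that $S$ is an $\eps$-embedding. This also settles the case $\OPT=0$. Otherwise let $r=y-X\beta^*$ and $R=4\,\OPT$, and apply the lemma with $\phi_i(z)=|z-\frac{r_i}{R\mu_i}|-|\frac{r_i}{R\mu_i}|$. Whenever $\norm{X(\beta-\beta^*)}_1\le R$, we get
\[
L(\beta)-L(\beta^*)\le L_S(\beta)-L_S(\beta^*)+4\eps\,\OPT .
\]
The convex set $\{\beta:L_S(\beta)\le L_S(\beta^*)+\eps\,\OPT\}$ contains $\beta^*$ and all $\eps$-minimizers. Its points in this ball have loss at most $(1+5\eps)\OPT<3\,\OPT$. Points on the boundary of the ball have loss at least $3\,\OPT$. So the whole set lies inside the ball, and the theorem follows.
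\end{proof}

\end{document}
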